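# A Nonlinear Kernel Theorem for Functional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional neural network replaces each weight matrix by a surface and each sum by an integral. Such networks approximate continuous operators on compact sets, and Guss and Salakhutdinov asked whether regularity of the operator passes to the weights. We answer this for Gevrey functionals: those whose $k$-th derivative, on the ball of radius 2 in $L^2(\mathbb T^D)$, is at most $A^{k+1}k!^\sigma$ with respect to the Sobolev norm of order $-aD$.

For $a>1$ and $1\le\sigma<1+a$, every such functional is, on the unit ball, *exactly* a ReLU network with one hidden layer indexed by $[0,1]$. Its weights are $C^\alpha$ for every $\alpha<a-1$. Operators with sufficiently smooth outputs have the same representation, and Gevrey operators that are smoothing to all orders have $C^\infty$ weights. Both thresholds are sharp. For $\alpha>a-1$, some polynomial in the class has no one-hidden-layer representation with $C^\alpha$ weights and a Lipschitz activation. For $C^\infty$ activations this happens at every $\alpha>0$. At $\sigma=1+a$, some functional is not a ReLU network of any depth with bounded weights.

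Finally, for every $a>0$, the same Gevrey threshold marks the onset of the curse of dimensionality. The Kolmogorov $m$-widths of the class are $m^{-a+o(1)}$ for $\sigma<1+a$, as for linear functionals, and $m^{-o(1)}$ for $\sigma>1+a$.

## 1 Introduction

Neural networks are often used to learn maps whose inputs are functions, such as the solution operator of a differential equation. Guss [1, 2] proposed to treat these maps by letting the neurons of each layer form a continuum. A weight matrix then becomes a surface, which can be stored as a polynomial and evaluated at any resolution. This is economical only if the surface is smooth.

For linear maps, smoothness is governed by the kernel theorem of Schwartz [4]. An operator on a torus has a $C^\infty$ kernel exactly when it maps distributions continuously to smooth functions. We will extend the existence of smooth kernels to nonlinear maps.

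### 1.1 Functional Neural Networks

Let $E=(\mathbb R/\mathbb Z)^D$, let $H$ be the real space $L^2(E)$ with norm $\|\cdot\|$, and let $B$ be its closed unit ball.

**Definition 1.1.1.** *We call $\mathcal F$ a functional neural network with $L$ hidden layers and activation $g$ if*

$$
\begin{aligned}
f_1(s)&=g\Big(\int_E w_1(s,t)u(t)\,dt+\beta_1(s)\Big),\\
f_l(s)&=g\Big(\int_0^1 w_l(s,s')f_{l-1}(s')\,ds'+\beta_l(s)\Big)\qquad(2\le l\le L),\\
\mathcal F(u)(t)&=\int_0^1 v(s,t)f_L(s)\,ds,
\end{aligned}
$$

*where $s\in[0,1]$ and the weights $w_l,\beta_l,v$ are bounded and measurable.*

If $v$ does not depend on $t$, the network is a real-valued functional. When $L=1$ we write $w,\beta$ for $w_1,\beta_1$. The ReLU activation is $g(\tau)=\tau_+$, and $C^\alpha$ denotes the usual Hölder class in all variables jointly.

### 1.2 Smoothing Maps

Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $H$, ordered by frequency, so that $\|e_j\|_{C^r}\le C_rj^r$. For $u=\sum u_je_j$ and $a\in\mathbb R$, put

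$$\|u\|_a^2=\sum j^{2a}u_j^2,\qquad |u|_{\ell^1}=\sum|u_j|.$$

The space $H_a$ with norm $\|\cdot\|_a$ is the Sobolev space of order $aD$.

**Definition 1.2.1.** *Let $a>0$ and $\sigma\ge1$. We say that a functional $F$ lies in $G^\sigma_a$ if it is $C^\infty$ on $\{\|u\|<2\}$ and, for some $A$,*

$$|D^kF(u)[h_1,\dots,h_k]|\le A^{k+1}k!^\sigma\prod_{i=1}^k\|h_i\|_{-a}\qquad(k\ge0,\ \|u\|<2).\tag{1.2.1}$$

*An operator with values in $H_b$ lies in $G^\sigma_{a,b}$ if the same holds with $\|\cdot\|_b$ on the left.*

The number $a$ measures how little $F$ responds to high input frequencies. The Gevrey order $\sigma$ measures how far $F$ is from being analytic. Since $2B$ is compact in $H_{-a}$, Cauchy's estimates give (1.2.1) with $\sigma=1$ for any map that is real analytic on an $H_{-a}$-neighbourhood of $2B$.

For example, let $p$ be the mean-zero solution of the Darcy equation $-\nabla\cdot(e^{K*u}\nabla p)=f$, where $K$ and $f$ are smooth and $\int f=0$. By elliptic regularity and the analyticity of operator inversion, $u\mapsto p$ lies in $G^1_{a,b}$ for all $a$ and $b$.

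### 1.3 The Research Question

The aim of [1] was to describe the weights that realize a given map, beyond proving that they exist. After establishing universal approximation, Guss and Salakhutdinov [3, Section 6] asked whether regular operators have regular weight functions. We take up this question in its exact form: **which smoothness assumptions make a nonlinear map equal to a functional neural network, and how smooth can its weights be?**

For functionals in $G^\sigma_a$ with $a>1$, restricted to $B$, the answer is as follows.

| Range | Conclusion | Theorem |
|---|---|---|
| $\sigma<1+a$ and $\alpha<a-1$ | Every $F$ is a one-hidden-layer ReLU network with $C^\alpha$ weights. | 2.3.2 |
| $\alpha>a-1$ | Some polynomial $F$ is not, even with another Lipschitz activation. | 3.1.2 |
| $\sigma\ge1+a$ | Some $F$ is not a ReLU network of any depth with bounded weights. | 3.2.2 |

Theorem 2.3.3 treats operators and $C^\infty$ weights. Theorem 3.3.1 gives the consequence for finite networks.

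## 2 The Kernel Theorem

Le Roux and Bengio [5] studied hidden layers indexed by an interval. Universal approximation of operators goes back to Chen and Chen [6], and was proved for integral layers in [2, 3, 7]. These theorems do not control the weights as the error tends to zero. Integral representations in the style of Barron [8] have been carried to infinite dimensions through variation spaces [9] and ridgelet transforms [10]. There one integrates over a whole parameter space, whereas our neurons must lie on one smooth curve.

On the quantitative side, holomorphic operators have sparse polynomial expansions [11], which give algebraic approximation rates [12, 13]. Operators that are merely $C^k$ suffer a curse of parametric complexity [14]. Gevrey bounds, which lie between these cases, have been established for parametric elliptic problems and applied to quadrature [15, 16]. Our construction builds on the idea of sparse Taylor expansion in [11]. To our knowledge, the exact representation and both sharp thresholds are new.

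### 2.1 The Core Idea

Split the input into a head of $d$ coordinates and a tail. A Fourier series in the head needs about $e^{d\log d}$ terms. The tail has $H_{-a}$-norm at most $d^{-a}$, so a Taylor polynomial of degree $k$ in the tail has error about $(Ak^{\sigma-1}d^{-a})^k$. If $\sigma<1+a$, we can take $k\approx d\log d$. The error is then small enough to pay for every power of the cost of the head.

What remains falls into packets of about $W$ terms, each of size $W^{-a}$. We give each term an interval of neurons of length $1/W$. Because the ReLU is homogeneous, the coefficient of the term can be moved into the input weight. That weight then has height $W^{1-a}$ on the scale $1/W$, which corresponds to the Hölder exponent $a-1$.

To reach the sharp threshold, polynomials must be turned into functions of one linear form at a cost only exponential in the degree.

**Lemma 2.1.1.** *Let $P$ be a complex-valued homogeneous polynomial of degree $q\ge1$ on $\mathbb R^n$, built from a given list of $N$ monomials, with $|P|\le\epsilon$ on the unit ball. Then*

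$$P(u)=\sum_jc_j\langle\eta_j,u\rangle^q$$

*with at most $2^qN$ terms. The $\eta_j$ depend only on the list, have norm at most one, and have at most $q$ nonzero coordinates. The $c_j$ depend linearly on $P$, and $|c_j|\le e^{2q}\epsilon$.*

*Proof.* Fix a monomial $u^\mu$ and write $\mu^\mu=\prod\mu_j^{\mu_j}$. Let $v_1,\dots,v_q$ list the vectors $e_j/\sqrt{\mu_j}$, each $\mu_j$ times. For $\varsigma\in\{\pm1\}^q$, put $\eta_\varsigma=q^{-1/2}\sum\varsigma_lv_l$. Then $\|\eta_\varsigma\|^2\le q^{-1}\sum\mu_j=1$.

Let $\check P$ be the symmetric form of $P$. The polarization identity gives

$$\check P(v_1,\dots,v_q)=\frac{q^{q/2}}{q!}\,\mathbb E_\varsigma\big[\varsigma_1\cdots\varsigma_qP(\eta_\varsigma)\big].$$

The coefficient of $u^\mu$ is $(q!/\mu!)\,\mu^{\mu/2}\check P(v_1,\dots,v_q)$, so its modulus is at most $\mu^{\mu/2}q^{q/2}\epsilon/\mu!$. Polarization also gives

$$u^\mu=\mu^{\mu/2}\prod_l\langle v_l,u\rangle=\mu^{\mu/2}\frac{q^{q/2}}{q!}\,\mathbb E_\varsigma\big[\varsigma_1\cdots\varsigma_q\langle\eta_\varsigma,u\rangle^q\big].$$

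The two factors multiply to $\epsilon\,(\mu^\mu/\mu!)(q^q/q!)\le e^{2q}\epsilon$. □

### 2.2 Expansion into Packets

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to one on $[-1,1]$, with $|\chi^{(r)}|\le C^{r+1}r!^2$ for all $r$. An *atom* is a function $u\mapsto e^{\mathrm i\langle\xi,u\rangle}\langle\eta,u\rangle^q$ with $\|\eta\|\le1$ and $q\ge0$.

**Theorem 2.2.1.** *There is a countable family of packets $\nu$, each with numbers $W_\nu,R_\nu\ge1$ and a list of at most $W_\nu R_\nu$ atoms, with the following properties.*

*(a) We have $\sum_\nu1/R_\nu\le1$. In each atom of $\nu$, the vectors $\xi,\eta$ lie in the span of $\{e_j:j\le W_\nu R_\nu\}$, and the numbers $|\xi|_{\ell^1}$, $|\eta|_{\ell^1}$ and $4^q$ are at most $R_\nu$.*

*(b) Let $a>0$, $1\le\sigma<1+a$ and $F\in G^\sigma_a$. Then $F=\sum_\nu F_\nu$ uniformly on $B$, where $F_\nu$ is a linear combination of the atoms of $\nu$. Its coefficients depend linearly on $F$, by a rule that does not involve $a$ or $\sigma$.*

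*(c) For $0<a'<a$ and $M\ge1$, these coefficients and $\sup_B|F_\nu|$ are at most*

$$C\,W_\nu^{-a'}R_\nu^{-M},\tag{2.2.1}$$

*where $C$ depends only on $A,a,\sigma,a',M$.*

*Proof.* We may assume that $A\ge1$ and that $M$ is an integer. Constants $C$ depend only on the quantities listed in (c).

*Taylor Step.* Let $P_i$ project onto the span of $\{e_j:2^i\le j<2^{i+1}\}$, for $i\ge0$. At level $\ell\ge0$, write $u=x+y+z$, where

$$x=\sum_{i<\ell}P_iu,\qquad y=P_\ell u,\qquad z=\sum_{i>\ell}P_iu.$$

Put $k_\ell=\ell2^\ell$ and

$$\Phi_\ell(u)=\sum_{k<k_\ell}\frac1{k!}D^kF(x)[(y+z)^k].$$

Then $\Phi_0=0$. Since $\sigma-1<a$, Taylor's theorem gives

$$\sup_B|F-\Phi_\ell|\le A\big(Ak_\ell^{\sigma-1}2^{-a\ell}\big)^{k_\ell}\longrightarrow0.$$

For $0\le q<k_{\ell+1}$, put $p=\max(k_\ell-q,0)$ and $k=p+q$, so that $k_\ell\le k\le k_{\ell+1}$. Collecting the terms of degree $q$ in $z$ gives

$$\Phi_{\ell+1}(u)-\Phi_\ell(u)=\sum_{q<k_{\ell+1}}S_{\ell,q}(x+y)[z^q].$$

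Here the $q$-linear form $S_{\ell,q}$ is a Taylor remainder in $y$:

$$S_{\ell,q}(x+y)=\frac1{p!\,q!}\int_0^1D^kF(x+\tau y)[y^p,\cdot\,]\,d\lambda_p(\tau).\tag{2.2.2}$$

The probability measure $\lambda_p$ is $p(1-\tau)^{p-1}d\tau$ if $p\ge1$, and the point mass at 1 if $p=0$.

*Fourier Step.* The variable $X=x+y$ has $d=2^{\ell+1}-1$ coordinates. We measure forms by their norm on $H_{-a}$. Put $T=2Md$, and differentiate the integrand of (2.2.2) up to $T$ times in one direction $e_j$, for $\|X\|<2$.

Each differentiation either raises the order of the derivative of $F$ or replaces one $y$ by $P_\ell e_j$. There are at most $(p+1)^T$ resulting terms. Both $y$ and $P_\ell e_j$ have $H_{-a}$-norm at most $2^{1-a\ell}$. Using $(k+T)!\le k!(k+T)^T$ and $k!\le2^kp!\,q!$, we find for $r\le T$ that

$$\|\partial_j^rS_{\ell,q}\|\le A(4A)^k\,k!^{\sigma-1}\,2^{-a\ell p}\,\big(A(k+1)(k+T)^\sigma\big)^T.$$

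The derivatives $\partial_j^r\chi(\|X\|^2)$ with $r\le T$ are at most $(CT)^{3T}$. Moreover,

$$T\log(k+T+1)\le C(\ell+1)2^\ell\le C'(k+1).$$

Thus every factor involving $T$, including the factor $2^T$ from Leibniz's rule, is at most $C^{k+1}$.

Expand $\chi(\|X\|^2)S_{\ell,q}(X)$ in a Fourier series on $[-\pi,\pi]^d$, with coefficients $\widehat S_{\ell,q,\xi}$ for $\xi\in\mathbb Z^d$. For $\xi\neq0$, integrate by parts $T$ times in the direction of its largest coordinate. We obtain, for all $\xi$,

$$\|\widehat S_{\ell,q,\xi}\|\le C^{k+1}k!^{\sigma-1}2^{-a\ell p}(1+|\xi|_\infty)^{-2Md}.\tag{2.2.3}$$

*Counting Step.* A packet is a tuple $\nu=(\ell,q,\xi,i_1,\dots,i_q)$ with all $i_l\ge1$. Define

$$F_\nu(u)=e^{\mathrm i\langle\xi,u\rangle}\,\widehat S_{\ell,q,\xi}[P_{\ell+i_1}u,\dots,P_{\ell+i_q}u],$$

$$W_\nu=2^{i_1+\dots+i_q},\qquad R_\nu=2^{2^{\ell+3}}\,2^q\prod_{l\le q}(2i_l^2)\prod_{j\le d}(1+|\xi_j|)^2.$$

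Since $\sum_{i\ge1}(2i^2)^{-1}<1$ and $\sum_{n\in\mathbb Z}(1+|n|)^{-2}<4$, we have

$$\sum_\nu1/R_\nu\le2\sum_{\ell\ge0}2^{-2^{\ell+2}}<1.$$

Let $n_i$ be the number of indices $l$ with $i_l=i$. The polynomial factor of $F_\nu$ has degree $n_i$ in the $2^{\ell+i}$ variables of block $\ell+i$. For $0<\theta\le1/2$,

$$\binom{N+n-1}{n}\theta^n\le(1-\theta)^{-N}\le e^{2\theta N}.$$

Taking $\theta=2^{-i}i^{-2}$ in block $\ell+i$, we bound the number of monomials by

$$\prod_i\binom{2^{\ell+i}+n_i-1}{n_i}\le e^{2^{\ell+2}}\,W_\nu\prod_li_l^2.$$

Lemma 2.1.1 therefore writes $F_\nu$ with at most $W_\nu R_\nu$ atoms, which do not depend on $F$. If $q=0$, one atom with $\eta=0$ suffices. All basis indices involved are below $2^{\ell+1}W_\nu$, and $|\eta|_{\ell^1}\le\sqrt q$. The bounds in (a) now follow from the definition of $R_\nu$.

*Final Estimate.* On $B$ we have $\|P_{\ell+i}u\|_{-a}\le2^{-a(\ell+i)}$. Hence (2.2.3) gives

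$$\sup_B|F_\nu|\le C^{k+1}k!^{\sigma-1}2^{-a\ell k}\,W_\nu^{-a}(1+|\xi|_\infty)^{-2Md}.$$

From $2^\ell\le k+1$, $q\le k$ and $i^{2M}\le C2^{(a-a')i}$, we also get

$$R_\nu^M\le C^{k+1}W_\nu^{a-a'}(1+|\xi|_\infty)^{2Md}.$$

Multiplying these bounds,

$$W_\nu^{a'}R_\nu^M\sup_B|F_\nu|\le C\big(Ck_{\ell+1}^{\sigma-1}2^{-a\ell}\big)^k.$$

The base on the right tends to zero as $\ell\to\infty$, and each level has finitely many values of $k$. So the right side is bounded, which proves (2.2.1) for $F_\nu$. The bound for the coefficients follows from Lemma 2.1.1, since $e^{2q}\le R_\nu^2$ and $M$ is arbitrary.

The series $\sum F_\nu$ converges absolutely and uniformly. Its terms of level $\ell$ sum to $\Phi_{\ell+1}-\Phi_\ell$ on $B$, so its sum is $F$. □

### 2.3 Exact Representation of Nonlinear Operators

The weight surfaces will be assembled from pieces with disjoint supports.

**Lemma 2.3.1.** *Let $\alpha>0$ be a noninteger, and let $I_m\subset[0,1]$ be disjoint open intervals of lengths $\delta_m$. Suppose that $\psi_m$ is smooth, is supported in $I_m\times E$, and satisfies*

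$$\|\psi_m\|_{C^r}\le K\delta_m^{\alpha-r}\qquad(r=0,\dots,\lceil\alpha\rceil).\tag{2.3.1}$$

*Then $\sum\psi_m\in C^\alpha$.*

*Proof.* Put $r=\lfloor\alpha\rfloor$. The series converges in $C^r$, because the supports are disjoint and the norms tend to zero. Between two points at distance $h$, an $r$-th derivative of $\psi_m$ changes by at most

$$CK\min(\delta_m^{\alpha-r},\,h\delta_m^{\alpha-r-1})\le CKh^{\alpha-r}.$$

At most two terms contribute for any pair of points. □

**Theorem 2.3.2.** *Let $a>1$, $1\le\sigma<1+a$ and $F\in G^\sigma_a$. There are weights $w,\beta$, of class $C^\alpha$ for every $0<\alpha<a-1$, such that*

$$F(u)=\int_0^1v_0(s)\Big(\int_Ew(s,t)u(t)\,dt+\beta(s)\Big)_+ds\qquad\text{for all }u\in B.$$

*Here $v_0\in C_c^\infty(0,1)$ is a fixed function, equal to $1$ on $[\frac19,\frac49]$ and to $-1$ on $[\frac59,\frac89]$.*

*Proof.* The Fourier series of $\tau^q\chi(\tau)$ gives

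$$\tau^q=\sum_{n\in\mathbb Z}\gamma_{q,n}e^{\mathrm in\tau}\quad(|\tau|\le1),\qquad|\gamma_{q,n}|\le C_M4^q(1+|n|)^{-M}.$$

Insert this into every atom of Theorem 2.2.1. Let $m$ run over the triples consisting of a packet $\nu$, one of its atoms, and an integer $n$. Put

$$W_m=W_\nu,\qquad\Lambda_m=R_\nu(1+|n|),\qquad\theta_m=\frac{\xi+n\eta}{\Lambda_m},\qquad\delta_m=\frac1{9W_m\Lambda_m^2}.$$

On $B$ we obtain

$$F(u)=\sum_mc_me^{\mathrm i\Lambda_m\langle\theta_m,u\rangle},\qquad|c_m|\le CW_m^{-a'}\Lambda_m^{-M},\tag{2.3.2}$$

for all $a'<a$ and all $M$. By Theorem 2.2.1(a),

$$\sum_m\delta_m\le\frac13,\qquad|\theta_m|_{\ell^1}\le1,\qquad\|\theta_m\|_{C^r}\le C_r\delta_m^{-r}.$$

In particular, (2.3.2) converges absolutely, since we may take $a'>1$.

Define

$$\phi_m(\tau)=\chi(\tau)\operatorname{Re}\big(c_me^{\mathrm i\Lambda_m\tau}\big),\qquad\rho_m^-(y)=\|\phi_m''\|_\infty\,\chi(y/2),\qquad\rho_m^+=\rho_m^-+\phi_m''.$$

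Both functions $\rho_m^\pm$ are smooth, nonnegative and supported in $(-4,4)$. Integrating by parts twice,

$$\phi_m(\tau)=\int\big(\rho_m^+(y)-\rho_m^-(y)\big)(\tau-y)_+\,dy.$$

Choose disjoint open intervals $I_m^+\subset[\frac19,\frac49]$ and $I_m^-\subset[\frac59,\frac89]$ of length $\delta_m$. On $I_m^\pm$, let $y=y(s)$ be the increasing affine map onto $(-4,4)$, and set

$$w(s,t)=\frac8{\delta_m}\rho_m^\pm(y)\,\theta_m(t),\qquad\beta(s)=-\frac8{\delta_m}\rho_m^\pm(y)\,y.\tag{2.3.3}$$

Set both weights to zero elsewhere. Nonnegative factors pass through the ReLU, so $I_m^+$ and $I_m^-$ together contribute $\phi_m(\langle\theta_m,u\rangle)$. Since $|\langle\theta_m,u\rangle|\le1$ on $B$, the contributions sum to the real part of (2.3.2), which is $F(u)$.

Now fix a noninteger $\alpha\in(0,a-1)$ and take $a'=1+\alpha$. For $r\le\lceil\alpha\rceil$, each piece in (2.3.3) has $C^r$ norm at most

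$$C|c_m|\Lambda_m^{r+2}\delta_m^{-1-r}\le C'\delta_m^{\alpha-r},$$

where we used (2.3.2) with $M\ge\lceil\alpha\rceil+2\alpha+4$. Lemma 2.3.1 gives $w,\beta\in C^\alpha$. The construction did not depend on $\alpha$, so the theorem follows. □

The weights (2.3.3) are explicit. They come from Taylor and Fourier coefficients of $F$, and no optimization is involved. The construction does not depend on $a$ or $\sigma$ either, which lets us pass to infinite smoothness.

**Theorem 2.3.3.** *(i) Let $F\in G^\sigma_{a,b}$, where $1\le\sigma<1+a$, and let $0<\alpha<\min\{a-1,(b-1)/2\}$. Then there are $C^\alpha$ weights $v,w,\beta$ such that*

$$F(u)(t)=\int_0^1v(s,t)\Big(\int_Ew(s,t')u(t')\,dt'+\beta(s)\Big)_+ds\qquad(u\in B,\ t\in E).$$

*(ii) If $F\in G^\sigma_{a,b}$ for one $\sigma$ and all $a,b>0$, then the three weights can be chosen $C^\infty$.*

*Proof.* Increasing $\alpha$ slightly, we may assume that it is not an integer. Let $w_i,\beta_i$ be the weights that Theorem 2.3.2 constructs for $F_i=\langle F,e_i\rangle$. The functionals $i^bF_i$ satisfy (1.2.1) with a common constant, and the coefficients $c_m$ are linear in the functional. So the pieces of $w_i$ and $\beta_i$ satisfy (2.3.1), with a least constant $K_i(\alpha)=O(i^{-b})$.

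Choose disjoint intervals $J_i\subset[0,1]$ of lengths $\lambda_i=c/(i\log^2(i+1))\le1/i$, and let $s'\in(0,1)$ be the affine coordinate on $J_i$. For numbers $\kappa_i>0$, define on $J_i$

$$w(s,t)=\frac{w_i(s',t)}{\lambda_i\kappa_i},\qquad\beta(s)=\frac{\beta_i(s')}{\lambda_i\kappa_i},\qquad v(s,t)=\kappa_iv_0(s')e_i(t),$$

and let the weights vanish elsewhere. By homogeneity, $J_i$ contributes $F_i(u)e_i(t)$.

The pieces of $w$ and $\beta$ have lengths $\lambda_i\delta_m$, and those of $v$ have lengths $\lambda_i$. Lemma 2.3.1 applies to all three weights provided that

$$K_i(\alpha)\lambda_i^{-1-\alpha}=O(\kappa_i),\qquad\kappa_i=O(\lambda_i^\alpha).\tag{2.3.4}$$

In case (i) we take $\kappa_i=\lambda_i^\alpha$, using $b>2\alpha+1$.

In case (ii), each sequence $K_i(\alpha)\lambda_i^{-1-\alpha}$ decays faster than every power of $i$. Choose $i_1<i_2<\cdots$ so that it is at most $i^{-n}$ whenever $i\ge i_n$ and $\alpha\in\{\frac12,\frac32,\dots,n-\frac12\}$. Put $\kappa_i=i^{-n}$ for $i_n\le i<i_{n+1}$, and $\kappa_i=1$ for $i<i_1$. Then (2.3.4) holds for every half-integer $\alpha$. □

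Part (ii) is the nonlinear kernel theorem. For linear $F$, its hypothesis is exactly the hypothesis of Schwartz. It shows, for instance, that the Darcy operator of Section 1.2 is given on $B$ by two smooth integral kernels with one rectifier between them.

It also justifies the polynomial weights proposed in [1]. We identify $E$ with $[0,1]^D$.

**Corollary 2.3.4.** *Under the hypotheses of Theorem 2.3.3(i), there are one-hidden-layer ReLU networks with polynomial weights of degree at most $n$ whose error is $O(n^{-\alpha})$, uniformly in $u\in B$ and $t\in E$. In case (ii), the error decays faster than every power of $n$.*

*Proof.* By Jackson's theorem, each $C^\alpha$ weight is uniformly within $O(n^{-\alpha})$ of such a polynomial. On bounded sets of weights, the output is Lipschitz in the supremum norm of the weights, uniformly over $B$. □

## 3 Limits of Smooth Weights

We now show that neither threshold in Theorem 2.3.2 can be improved.

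### 3.1 Optimality of the Hölder Exponent

The *rank* of a tensor in $(\mathbb R^d)^{\otimes k}$ is the least number of elementary tensors that sum to it. We write $\|\cdot\|_{\mathrm F}$ for the Euclidean norm of its entries. We will show that smooth weights force derivative tensors to be close to tensors of low rank. Random tensors do not have this property.

**Lemma 3.1.1.** *For $k\ge3$ and all large $d$, there is a tensor $S\in(\mathbb R^d)^{\otimes k}$ with entries $\pm1$ such that*

*(a) $|S(x_1,\dots,x_k)|\le C_k\sqrt d\,\prod\|x_i\|$ for all $x_1,\dots,x_k$;*

*(b) $\|S-Q\|_{\mathrm F}\ge\frac12d^{k/2}$ for every $Q$ of rank at most $d^{k-2}$.*

*Proof.* Choose the signs independently. The unit sphere has a $\frac1{2k}$-net with at most $(1+4k)^d$ points, and the norm of $S$ is at most twice its maximum on $k$-tuples from this net. Hoeffding's inequality gives (a) with probability tending to one.

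For (b) we use Warren's theorem [17]: $N\ge V$ real polynomials of degree at most $k$ in $V$ variables have at most $(8ekN/V)^V$ sign patterns in $\{-,0,+\}^N$. The $d^k$ entries of $Q$ are polynomials of degree $k$ in $kd^{k-1}$ variables. They therefore have $e^{o(d^k)}$ sign patterns.

A fixed pattern agrees with $S$ in more than three quarters of the entries with probability at most $e^{-d^k/8}$. So with probability tending to one, every $Q$ disagrees with $S$ in sign on at least a quarter of the entries. Each such entry contributes at least one to $\|S-Q\|_{\mathrm F}^2$. □

**Theorem 3.1.2.** *Let $a,\alpha>0$.*

*(i) If $\alpha>a-1$, some homogeneous polynomial $F\in G^1_a$ does not agree on $B$ with any one-hidden-layer network that has a Lipschitz activation and $w\in C^\alpha$.*

*(ii) With no restriction on $\alpha>0$, some homogeneous polynomial $F\in G^1_a$ does not agree on $B$ with any one-hidden-layer network that has a $C^\infty$ activation and $w\in C^\alpha$.*

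*In both statements, $v$ and $\beta$ need only be bounded and measurable.*

*Proof.* Fix a large even $k$, depending only on $a$ and $\alpha$, and let $d$ run over the large powers of $2k$. Split the coordinates $d<j\le(k+1)d$ of $u$ into $k$ groups $u^{(1)},\dots,u^{(k)}$ of size $d$. Different values of $d$ use disjoint coordinates. With $S_d$ from Lemma 3.1.1, put

$$F(u)=\sum_dd^{-ka-1}S_d(u^{(1)},\dots,u^{(k)}).$$

The term for $d$ is at most $Cd^{-1/2}\|u\|_{-a}^k$ in modulus. So $F$ is a continuous polynomial on $H_{-a}$, and $F\in G_a^1$.

Suppose that a network represents $F$. Below, constants may depend on $k$ and on the network, but not on $d$. Restrict the inputs to the space $V$ spanned by $e_1$ and the $kd$ coordinates belonging to $d$. Its dimension is odd, say $2n+1$. Write $w(s)$ for the projection of $w(s,\cdot)$ onto $V$.

Divide $[0,1]$ into $m$ equal intervals. Taylor expansion on each interval gives a curve $p(s)$ with

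$$\|w(s)-p(s)\|\le Cm^{-\alpha}.\tag{3.1.1}$$

On each interval, $p$ stays in a subspace of dimension at most $\lceil\alpha\rceil$.

*Case (i).* We need to differentiate the network $k$ times without losing powers of $d$. For this we smooth it by a signed kernel with prescribed one-dimensional marginals. This is an inversion of the Radon transform, a tool applied to ReLU networks in [18].

Choose $h\in C_c^\infty(-1,1)$ so that $\kappa(\tau)=h(\tau^2)$ has integral one, and define on $V$

$$K(x)=(-\pi)^{-n}h^{(n)}(\|x\|^2).$$

The identity $\int_{\mathbb R^2}h'(c+\|y\|^2)\,dy=-\pi h(c)$, applied $n$ times, shows that the marginal of $K$ on every line through the origin is $\kappa$. Also, $K$ is supported inside the unit ball.

For a function $f$ on $V$, let $\Gamma f$ be the tensor with entries $\partial_{j_1}\cdots\partial_{j_k}(f*K)(0)$, where $j_i$ runs over group $i$. Then $\Gamma F=d^{-ka-1}S_d$.

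For a neuron $g(\langle w,x\rangle+\beta)$, put $\hat w=w/\|w\|$. Its convolution with $K$ is $\int g(\|w\|\tau+\beta)\,\kappa(\langle\hat w,x\rangle-\tau)\,d\tau$. Its image under $\Gamma$ is therefore

$$\Psi(w,\beta)=\psi(\|w\|,\beta)\ \hat w^{(1)}\otimes\dots\otimes\hat w^{(k)},\qquad\psi(r,\beta)=\int g(r\tau+\beta)\,\kappa^{(k)}(-\tau)\,d\tau,$$

with $\Psi(0,\beta)=0$.

The function $\psi$ vanishes at $r=0$ and is Lipschitz in $r$, uniformly in $\beta$. It does not depend on $d$. For nonzero $w$ and $p$ we have $\|p\|\,\|\hat w-\hat p\|\le2\|w-p\|$. Replacing one factor at a time, we get

$$\|\Psi(w,\beta)-\Psi(p,\beta)\|_{\mathrm F}\le C\|w-p\|,\tag{3.1.2}$$

and this is immediate if $w$ or $p$ is zero.

Applying $\Gamma$ to the network gives

$$d^{-ka-1}S_d=\int_0^1v\,\Psi(p,\beta)\,ds+\int_0^1v\,\big(\Psi(w,\beta)-\Psi(p,\beta)\big)\,ds.$$

The first integral has rank at most $\lceil\alpha\rceil^km$. The second integrand has rank at most two, and its norm is at most $Cm^{-\alpha}$ by (3.1.1) and (3.1.2). Following Maurey's sampling argument (see [8]), average it over $m$ independent uniform points. The mean square error is at most $Cm^{-2\alpha-1}$.

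Thus $d^{-ka-1}S_d$ is within $Cm^{-\alpha-1/2}$ of a tensor of rank at most $C'm$. Take $m=\lfloor d^{k-2}/C'\rfloor$. Lemma 3.1.1(b) gives

$$d^{\,k/2-ka-1}\le Cd^{-(k-2)(\alpha+1/2)}.$$

Letting $d\to\infty$ yields $k(\alpha+1-a)\le2\alpha+2$. This is false if $k$ was chosen large enough.

*Case (ii).* Write $k=2j$. Differentiating the network at zero gives

$$d^{-ka-1}S_d=\int_0^1v\,g^{(k)}(\beta)\ w^{(1)}\otimes\dots\otimes w^{(k)}\,ds.$$

Substitute $w=p+(w-p)$ and expand. Consider a term with at most $j-2$ factors $w-p$. On each of the $m$ intervals, it lies in a fixed tensor product of subspaces, of total dimension at most $Cd^{j-2}$. The integrals of all such terms have total rank at most $C'md^{j-2}$.

The remaining terms have norm at most $Cm^{-\alpha(j-1)}$. With $m=\lfloor d^j/C'\rfloor$, Lemma 3.1.1(b) gives

$$d^{\,j-2ja-1}\le Cd^{-\alpha j(j-1)}.$$

If $j$ was chosen large enough, this fails as $d\to\infty$. □

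Part (ii) shows that the corner of the ReLU is essential in Theorem 2.3.2. With a $C^\infty$ activation, no finite amount of smoothing guarantees any positive Hölder exponent for the weights.

On the circle ($D=1$) we can compare with linear functionals $\langle f,u\rangle$, $f\in H_a$. Such a functional is the ReLU network with $w=(2s-1)f(t)$, $\beta=0$ and $v=6(2s-1)$. By Sobolev embedding, these weights are $C^\alpha$ for $0<\alpha<a-\frac12$.

No depth improves this exponent. If a network with a Lipschitz activation represents $\langle f,\cdot\rangle$, then $|\langle f,u\rangle|\le C\sup_s|\langle w_1(s,\cdot),u\rangle|$. By the bipolar theorem, $f/C$ lies in the closed absolutely convex hull of the functions $w_1(s,\cdot)$. So $f$ is $C^\alpha$ whenever $w_1$ is, while $H_a\not\subset C^\alpha$ for $\alpha>a-\frac12$. Thus for $a>1$, on the circle and with one hidden layer, analytic nonlinearity costs exactly half a derivative.

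### 3.2 Optimality of the Gevrey Order

The next construction follows the packing method of Kolmogorov and Tikhomirov [19]. Using Gaussians in place of compactly supported bumps lets it reach the critical order.

**Lemma 3.2.1.** *Let $n\ge1$, $d=2^n$ and $N=2^d$. There are points $u_1,\dots,u_N\in B\cap P_nH$ with the following property. For all signs $\varsigma_1,\dots,\varsigma_N$, there is a smooth functional $f=f\circ P_n$ with $f(0)=0$ and $|f(u_i)-\varsigma_i|\le\frac14$ such that*

$$|D^kf(u)[h_1,\dots,h_k]|\le4e^{\lambda d/2}\,k!\,\big(C_a\lambda^{-1/2}d^a\big)^k\prod_i\|h_i\|_{-a}\tag{3.2.1}$$

*for all $u\in H$, $k\ge0$, $a>0$ and $0<\lambda\le1$.*

*Proof.* Take a maximal $\frac14$-separated subset of $B\cap P_nH$ that contains the origin. By comparing volumes, it has at least $4^d$ points. Keep $N$ nonzero ones, and for $X\in P_nH$ put

$$\tilde f(X)=\sum_i\varsigma_ie^{-64d\|X-u_i\|^2},\qquad f(u)=\tilde f(P_nu)-\tilde f(0).$$

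Then $|f(u_i)-\varsigma_i|\le2Ne^{-4d}\le\frac14$.

At most one centre is at distance less than $\frac18$ from any $X$, and the other terms total at most $Ne^{-d}\le1$ in modulus. So the entire extension of $\tilde f$ satisfies $|\tilde f(X+\mathrm iY)|\le2e^{64d\|Y\|^2}$.

Apply Cauchy's estimate on complex discs of radius $(\lambda/128)^{1/2}$. Polarization costs a factor of at most $e^k$, and $\|P_nh\|\le(2d)^a\|h\|_{-a}$. This gives (3.2.1). □

**Theorem 3.2.2.** *Let $g$ be a Lipschitz activation. There is a functional $F$, lying in $G^{1+a}_a$ for every $a>0$, that does not agree on $B$ with any network with activation $g$, of any depth. Indeed, for all $L$ and $Q$, it is at positive uniform distance from the networks with at most $L$ hidden layers and weights bounded by $Q$.*

*Proof.* Fix $n$ and the points of Lemma 3.2.1. For a class $\mathcal C$ of functionals, put

$$\mathcal R(\mathcal C)=\mathbb E_\varsigma\sup_{\varphi\in\mathcal C}\Big|\frac1N\sum_i\varsigma_i\varphi(u_i)\Big|.$$

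We bound this layer by layer, as in [20], for weights bounded by $Q\ge1$.

- The arguments of the first-layer neurons have $\mathcal R\le2QN^{-1/2}$, by Cauchy–Schwarz.
- Applying $g$ turns $\mathcal R$ into at most $2\operatorname{Lip}(g)\mathcal R+|g(0)|N^{-1/2}$, by the contraction inequality [21, Theorem 4.12].
- Integrating against a weight and adding a bias turns $\mathcal R$ into at most $Q\mathcal R+QN^{-1/2}$.

Networks with $L$ hidden layers therefore have $\mathcal R\le(C_gQ)^{L+1}N^{-1/2}$, where $C_g\ge1$.

Put $\epsilon_n=e^{-d/8}$. The class $\mathcal C_n$ of networks with $L,Q\le n$ satisfies

$$\mathcal R(\mathcal C_n)\le n(C_gn)^{n+1}2^{-d/2}=o(\epsilon_n).$$

For large $n$ we may thus choose signs whose correlation with every member of $\mathcal C_n$ is less than $\epsilon_n/4$. For the other $n$, choose any signs. Let $f_n$ be the resulting functional of Lemma 3.2.1, and put $F=\sum_n\epsilon_nf_n$.

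Take $\lambda=\frac18$ in (3.2.1). Since

$$\sum_ne^{-2^n/16}\,2^{ank}\le C^{k+1}k!^a,$$

we get $F\in G_a^{1+a}$ for every $a>0$.

At the points of block $n$, all other terms of $F$ vanish, so $\varsigma_iF(u_i)\ge\frac34\epsilon_n$. A network within $\epsilon_n/2$ of $F$ would have correlation at least $\epsilon_n/4$ with the signs. Hence $F$ is at distance at least $\epsilon_n/2$ from $\mathcal C_n$ for all large $n$. □

This functional is infinitely differentiable with respect to every Sobolev norm. Yet the weights of any networks of bounded depth that converge to it uniformly on $B$ must be unbounded. So the Gevrey hypothesis in Theorem 2.3.3(ii) cannot be replaced by $C^\infty$ smoothness.

### 3.3 Approximation Complexity

The packet expansion also applies to finite networks, and here the restriction $a>1$ is not needed. Fix $A>0$. Let $d_m$ be the Kolmogorov width of the class (1.2.1): the infimum, over $m$-dimensional spaces of bounded functions on $B$, of the worst uniform error of best approximation.

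**Theorem 3.3.1.** *Let $a>0$.*

*(i) If $1\le\sigma<1+a$, then $d_m=m^{-a+o(1)}$. This rate is attained by networks $\sum_{j\le m}c_j\cos(\langle\omega_j,u\rangle+\beta_j)$ in which only the $c_j$ depend on $F$.*

*(ii) If $\sigma>1+a$, then $d_m=m^{-o(1)}$.*

*Proof.* (i) Keep the packets with $W_\nu R_\nu^3\le m/2$. By (2.2.1) with $M=3a'+1$, the other packets total at most

$$Cm^{-a'}\sum_\nu1/R_\nu\le Cm^{-a'}.$$

In each of the finitely many retained atoms, replace $\langle\eta,u\rangle$ by $(e^{\mathrm ih\langle\eta,u\rangle}-1)/(\mathrm ih)$. For small $h$, this adds an error below $m^{-a}$, uniformly over the class.

Each atom is now a sum of $q+1\le R_\nu$ exponentials. Taking real parts, we need at most $\sum2W_\nu R_\nu^2\le m$ cosine neurons, where the sum is over the retained packets. Since $a'<a$ is arbitrary, this proves the upper bound.

For the lower bound, the class contains all $\langle f,\cdot\rangle$ with $f\in\operatorname{span}(e_1,\dots,e_{m+1})$ and $\|f\|\le c(m+1)^{-a}$. These form a ball in an $(m+1)$-dimensional subspace. The $m$-width of such a ball equals its radius [22, Chapter II].

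(ii) Choose $a_1$ with $a<a_1<\sigma-1$, and use (3.2.1) with $\lambda=1/n$. We have

$$\sqrt n\,d^a\le C(d/n)^{a_1},\qquad\sup_{X>0}X^{a_1k}e^{-X/2}\le C^kk!^{a_1}.$$

So the $k$-th derivatives of $e^{-d/n}f$ are bounded by $C^{k+1}k!^{1+a_1}$, uniformly in $n$ and in the signs. As $1+a_1<\sigma$, there is a $c>0$ for which all the functionals $ce^{-d/n}f$ satisfy (1.2.1).

If $m<N$, the values at $u_1,\dots,u_N$ of any $m$-dimensional space are annihilated by some vector $y$ with $\sum|y_i|=1$. Choose signs with $\varsigma_iy_i=|y_i|$. Then $\sum y_if(u_i)\ge\frac34$, so $d_m\ge\frac34ce^{-d/n}$. For the least $n$ with $2^{2^n}>m$, this is $m^{-o(1)}$. □

For holomorphic maps, the worst-case bound of [12] is $m^{-(a-1)+o(1)}$ in our notation. It is proved on a cube containing $B$ and requires $a>1$. On the ball, part (i) gives the optimal exponent for every $a>0$, and for maps far less regular than holomorphic ones.

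## 4 Conclusion

We asked what can be said about the weights of a functional neural network beyond their existence. For $a>1$, below the Gevrey order $1+a$, they can be written down explicitly and reproduce the target exactly on the unit ball. With one hidden ReLU layer, the supremum of the Hölder exponents attainable for all functionals in the class is $a-1$. From the order $1+a$ on, no fixed depth guarantees even bounded weights. The same order separates the classes of nonlinear functionals that can be approximated at essentially the linear rate from those whose widths have no algebraic decay.

### 4.1 Future Work

We have not decided the endpoint $\alpha=a-1$, and we do not claim that the condition $b>2\alpha+1$ on the outputs is optimal. The role of depth is also open. On the circle, with any finite depth allowed, our results place the best exponent between $a-1$ and $a-\frac12$. It would be interesting to know whether more layers recover the half derivative that nonlinearity costs a single layer.
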